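# GLOBAL DECOUPLING FIELDS FOR THE MASTER EQUATION OF MEAN FIELD GAMES WITH GENERIC VOLATILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bensoussan, Frehse and Yam derive the Master equation of Mean Field Games from the postulate that the HJB-FP system can be decoupled, in the form $u(x,t)=U(x,m(t),t)$. We prove that such a field $U$ exists on any horizon, without monotonicity, potential structure or smallness, for all diffusion matrices $a(x)$ in a dense $G_\delta$ set of smooth positive definite matrices. The state space is a torus of dimension at least two. The data are smooth in the state and weakly continuous in the measure, and the Hamiltonian is smooth and strictly concave in the gradient, with a standard growth bound. With additive common noise, the equilibria are weak, the population is a Markov process, and $U$ is Borel in the measure. Without common noise, and for data which are $C^1$ in the measure, the equilibria are deterministic and $U$ solves the Master equation classically on an open dense set. The key fact is that, for generic $a$, the density at one instant after the initial time determines the gradient of the value function at that instant. An example shows that the deterministic result fails for constant $a$.

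## 1. INTRODUCTION

### 1.1 THE MODEL

We consider the stochastic mean field game of [2, Section 4] on $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$, with $n\ge2$. The representative agent has state and cost
$$dx=g(x,m(s),v)\,ds+\sigma(x)\,dw+\beta\,db,\qquad \mathbb E\Big[\int_t^Tf(x,m(s),v)\,ds+h(x(T),m(T))\Big],$$
where $b$ is the common noise and $\beta\ge0$. The measure $m$ belongs to the space $\mathcal P$ of probabilities on $\mathbb T^n$, with the weak topology. We set
$$H(x,m,q)=\inf_v\,(f+q\cdot g),\qquad G=D_qH,\qquad a=\sigma\sigma^*,\qquad \mathcal A=-\tfrac12\,a:D^2 .$$
Only $H$, $h$ and $a$ enter the equations. We assume throughout:

* **(A1)** $H$ and $h$ are $C^\infty$ in $(x,q)$. They and all these derivatives are continuous in $(x,m,q)$.
* **(A2)** $|D_xH(x,m,q)|\le C(1+|q|)$.
* **(A3)** $D^2_{qq}H$ is negative definite at every point.

An example is $H=-\frac12|q|^2+q\cdot g_0(x,m)+f_0(x,m)$, with no sign condition on $g_0$, $f_0$ or $h$. We write $\|\cdot\|_l$ for the norm of $C^l(\mathbb T^n)$ and $\mathbf H^\kappa$ for the Sobolev spaces. In Theorem 2 we also assume:

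* **(A4)** For some integer $\kappa>n/2+3$, the maps $m\mapsto h(\cdot,m)$ and $m\mapsto H(\cdot,m,\cdot)$ extend to $\mathbf H^{-\kappa}$. They are $C^1$ with values in $C^l(\mathbb T^n)$ and $C^l(\mathbb T^n\times\{|q|\le R\})$, for all $l$ and $R$.

This covers smooth pair interactions and smooth functions of finitely many smooth moments.

As in [2, Section 3.2], we use the frame which moves with the common noise. Put $y(s)=\beta b(s)$ and
$$\tilde\varphi(z,s)=\varphi(z+y(s),s),\qquad \tilde H(z,s,q)=H(z+y(s),m(s),q).$$
Let $p(s)$ be the image of $m(s)$ by $x\mapsto x-y(s)$.

An **equilibrium from $(\mu,t)$** is given on a filtered probability space satisfying the usual conditions. It consists of a Wiener process $b$ of this filtration with $b(t)=0$, a continuous adapted process $m$ in $\mathcal P$, and an adapted process $u$ which is bounded and càdlàg in every $C^l$. They satisfy the HJB-FP system on $[t,T]$:
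$$\tilde u(s)+\int_t^s\Big(\tfrac12\tilde a:D^2\tilde u+\tilde H(D\tilde u)\Big)dr\ \text{ is a martingale},\qquad u(T)=h(\cdot,m(T)),\tag{1.1}$$
$$\partial_sp-\tfrac12\sum_{i,j}\partial_i\partial_j(\tilde a_{ij}p)+\operatorname{div}\big(D_q\tilde H(D\tilde u)\,p\big)=0,\qquad p(t)=\mu .\tag{1.2}$$
The filtration may be larger than that of $b$, so these are weak equilibria, as in [6]. An equilibrium is **classical** if $\beta=0$ and $(u,m)$ is deterministic.

### 1.2 THE MASTER EQUATION

The Master equation of [2] is
$$\begin{aligned}&-\partial_tU+\mathcal AU-\tfrac{\beta^2}2\Delta U+\int\frac{\partial U}{\partial m}(\xi)\Big(\mathcal A^*m-\tfrac{\beta^2}2\Delta m+\operatorname{div}\big(G(\xi,m,DU)m\big)\Big)d\xi\\&\quad+\beta^2\operatorname{div}\int\frac{\partial U}{\partial m}(\xi)Dm(\xi)\,d\xi-\tfrac{\beta^2}2\iint\frac{\partial^2U}{\partial m^2}(\xi,\eta)\,Dm(\xi)\cdot Dm(\eta)\,d\xi\, d\eta=H(x,m,DU),\end{aligned}\tag{1.3}$$
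with $U(x,m,T)=h(x,m)$. When equilibria are not unique, one cannot expect a solution which is smooth everywhere. The postulate from which (1.3) is derived still has a meaning.

**Definition.** A **decoupling field** is a Borel function $U$ on $\mathbb T^n\times\mathcal P\times[0,T]$, bounded with all its $x$-derivatives, such that from every $(\mu,t)$ there is an equilibrium with
$$u(\cdot,s-)=U(\cdot,m(s),s)\quad\text{a.s., for every }s\in[t,T].\tag{1.4}$$
Here $u(t-)$ means $\mathbb Eu(t)$. The field is **deterministic** if these equilibria can be taken classical.

The left limit differs from $u(s)$ with positive probability for at most countably many $s$. If $U$ is smooth, Itô's formula turns (1.4) into (1.3); this is the computation of [2, Section 4.3].

Let $\mathcal S$ be the set of smooth maps from $\mathbb T^n$ to the symmetric positive definite matrices, with the $C^\infty$ topology. It is a Baire space. We write $\Pi\varphi$ for $\varphi$ minus its average over $\mathbb T^n$.

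**Theorem 1.** *Let $n\ge2$, $T>0$, and assume (A1)–(A3). There is a dense $G_\delta$ set $\mathcal S_*\subset\mathcal S$, depending on $H,h,T$, with the following property. For every $a\in\mathcal S_*$ and $\beta\ge0$ there is a Borel map $\mathcal U:\mathcal P\to C^\infty(\mathbb T^n)$ such that every equilibrium, from any $(\mu,t)$, satisfies*
$$\Pi u(s-)=\mathcal U(m(s))\quad\text{a.s., for every }s\in(t,T).$$

**Theorem 2.** *Assume also (A4), and let $a\in\mathcal S_*$ and $\beta=0$.*

*(i) If two classical equilibria have the same density at one time later than both initial times, they coincide on their common interval.*

*(ii) There are a deterministic decoupling field $U$ and an open dense set $\mathcal O\subset\mathcal P\times[0,T]$ such that $U$ is a classical solution of (1.3) on $\mathbb T^n\times\mathcal O$.*

Classical means that $U$, $\partial_tU$, $DU$, $D^2U$, and $\frac{\partial U}{\partial m}(\xi)$ with two derivatives in $\xi$, are continuous, and that (1.3) holds pointwise, the derivatives of $m$ being distributions.

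**Theorem 3.** *Under the assumptions of Theorem 1, a decoupling field exists for every $a\in\mathcal S_*$ and every $\beta\ge0$. The equilibria in (1.4) can be chosen so that $m$ is a Markov process, with the same transition function for all starting points.*

We claim no uniqueness, either of the equilibria or of $U$. In the setting of Theorem 2, several classical equilibria may leave the same state, but at most one of them extends to earlier times.

### 1.3 REMARKS ON EARLIER WORK

Classical solutions of the Master equation are known for short horizons, see [20], and under monotonicity conditions [4, 11, 18]. Other global theories use an order structure [19] or an infinite dimensional common noise [10].

The remaining global theory concerns mean field type control and potential games, where $\partial U/\partial m$ has the symmetry stressed in [2, Remark 1]. Dynamic Programming then selects the equilibria. Without common noise, Briani and Cardaliaguet [3] prove that the minimizer is unique from every later point of an optimal trajectory. Cardaliaguet and Souganidis [5] prove that the value function is a classical solution of the Bellman equation on an open dense set, and Cecchin and Delarue [7] construct weak solutions of the Master equation. Theorem 2 is a counterpart of [3, 5] for games which have no Bellman equation. Unlike these works, it needs a generic $a$, and we do not claim that $\mathcal O$ is invariant.

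For general games with common noise, weak equilibria exist [6], but their controls may depend on the past of the population; see the semi-Markov equilibria of [15]. To our knowledge, Theorem 3 is the first existence result for Markov equilibria in this generality.

The strategy has a precedent in economics. Recursive equilibria of overlapping generations models can fail to exist [14]. Citanna and Siconolfi [8] recover them generically, by showing that the distribution of wealth identifies the continuation. Their tool is transversality in finite dimension. Ours is an expansion of the HJB-FP system at high frequency. We also use the method of Lions and Malgrange [16], which was applied to mean field systems in [3, 5], the regular value argument of Debreu [9], and Krylov's Markov selection [21, Chapter 12].

## 2. SYSTEM OF HJB-FP EQUATIONS

### 2.1 PRELIMINARIES

Let $L=\frac12A(z,s):D^2+B(z,s)\cdot D$ be uniformly elliptic, with coefficients measurable in $s$ and bounded in every $C^l$. Denote by $\Phi_{r,s}\psi$ the value at time $r\le s$ of the solution of $\partial_r\phi+L\phi=0$, $\phi(s)=\psi$. We use the standard estimates
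$$\|\Phi_{r,s}\psi\|_l\le C\|\psi\|_l,\qquad\|\Phi_{r,s}\psi\|_{l+1}\le C(s-r)^{-1/2}\|\psi\|_l,\tag{2.1}$$
and their analogues in Sobolev spaces.

For $\mu\in\mathcal P$, the solution of $\partial_sp=L^*p$, $p(t)=\mu$, is $p(s)=\Phi_{t,s}^*\mu$. It is $\frac12$-Hölder in time for the Wasserstein distance. For $s>t$ it has a smooth positive density, and
$$\|p(s)\|_l\le C_\eta\qquad\text{for }s\ge t+\eta.\tag{2.2}$$
For each $l$, the constants depend on $L$ only through its ellipticity and finitely many derivatives of its coefficients. See [1, 13] for the linear theory.

Suppose now that $A,B$ are adapted processes with deterministic bounds, and write $\mathbb E_s$ for the conditional expectation given $\mathcal F_s$. Let $F$ be progressive and $\zeta$ be $\mathcal F_T$-measurable, both bounded in every $C^l$. There is exactly one adapted process $v$, bounded and càdlàg in every $C^l$, such that $v(T)=\zeta$ and $v(s)+\int_t^s(Lv+F)\,dr$ is a martingale. It is
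$$v(s)=\mathbb E_s\Big[\Phi_{s,T}\zeta+\int_s^T\Phi_{s,r}F(r)\,dr\Big].\tag{2.3}$$
Indeed, the bracket $V(s)$ satisfies $V(s)=\zeta+\int_s^T(LV+F)\,dr$, and $\mathbb E_rLV(r)=Lv(r)$. This gives existence. Conversely, $r\mapsto\Phi_{s,r}$ is adapted and has derivative $\Phi_{s,r}L$. Integration by parts in $\Phi_{s,r}v(r)$ then gives (2.3). The same argument applies to systems coupled through lower order terms.

**Lemma 4.** *Let $a\in\mathcal S$, and let $y,m$ be any continuous adapted processes. Then (1.1) has a unique solution, and $\|u(s)\|_l\le C_l$. The constant $C_l$ depends only on $H,h,T,l$, the ellipticity of $a$ and finitely many derivatives of $a$.*

*Proof.* Multiply $H$ by a smooth cutoff in $q$, with values in $[0,1]$ and equal to $1$ for $|q|\le R$. This preserves (A2). By (2.1) and (2.3) with $L=\frac12\tilde a:D^2$, the Picard iterates converge in $C^1$, uniformly in $(s,\omega)$. Once $\|u\|_l$ is bounded, we have $\|\tilde H(D\tilde u)\|_l\le C(1+\|u\|_{l+1})$. Gronwall's lemma with the kernel $(r-s)^{-1/2}$ therefore bounds the iterates in every $C^l$. It also gives uniqueness.

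It remains to bound $v=D\tilde u$ independently of $R$. It solves a linear system with source $D_z\tilde H$ and operator
$$(\mathbf Lv)_l=\tfrac12\tilde a:D^2v_l+D_q\tilde H\cdot Dv_l+\tfrac12\sum_{i,j}\partial_l\tilde a_{ij}\,\partial_iv_j .$$
If $\partial_s\phi+\mathbf L\phi=0$, ellipticity and Young's inequality give
$$\big(\partial_s+\tfrac12\tilde a:D^2+D_q\tilde H\cdot D\big)|\phi|^2\ge-C|\phi|^2,$$
with $C$ independent of $R$. By the maximum principle, the propagator of $\mathbf L$ is bounded in $C^0$ independently of $R$. Now (2.3), (A2) and Gronwall's lemma bound $v$. We fix $R$ larger than this bound. ∎

### 2.2 EXISTENCE AND COMPACTNESS

The next result is of the kind proved in [6]. We give a proof in our formulation. The compactness argument is in the spirit of [17].

**Proposition 5.** *Let $a\in\mathcal S$. From every $(\mu,t)$ there is an equilibrium, and a classical one if $\beta=0$. Every sequence of equilibria from $(\mu,t)$ has a subsequence along which the law of $(b,m)$ and the function $\mathbb Eu(t)$ converge to those of an equilibrium.*

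*Proof.* Replace $b$ by a rescaled simple random walk, interpolated linearly, each step being revealed when it begins. The probability space is then finite. Given an adapted process $p$, solve (1.1), and then solve the linear equation (1.2) with the resulting drift. This map is continuous, by (2.1), (2.3) and Gronwall's lemma. It preserves the compact convex set of adapted processes with a suitable Hölder bound. Schauder's theorem gives a solution of (1.1)–(1.2). With $y=0$ and a trivial filtration, the same argument gives a classical equilibrium.

Now take either a sequence of such solutions with mesh tending to zero, or a sequence of equilibria. The laws of $(b,p)$ are tight. Each $\tilde u$ takes its values in a fixed compact subset of $C^\infty$, and is the sum of a bounded martingale and a uniformly Lipschitz process. By orthogonality of martingale increments,
$$\mathbb E\int_t^{T-\delta}\|\tilde u(s+\delta)-\tilde u(s)\|_{L^2}^2\,ds\le C\delta .$$
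Thus $\tilde u$ is bounded in mean in $W^{1/4,2}(t,T;L^2)$, and its laws are tight in $L^2(t,T;C^2)$.

Take a limit in law $(b,p,\tilde u)$. Give it the usual augmentation of the filtration of $(b,p,\int_t^\cdot\tilde u)$. Equation (1.2) and the independence of future increments of $b$ pass to the limit. Let $N(s)$ be the process in (1.1), with $N(T)$ defined from the terminal condition. The identities
$$\mathbb E\Big[Z\int_r^{r'}\big(N(T)-N(s)\big)ds\Big]=0\qquad(r<r')$$
also pass to the limit, for bounded continuous functions $Z$ of the paths up to time $r$. Hence $N(s)=\mathbb E_sN(T)$ for almost every $s$. After a change on a null set, $\tilde u$ is càdlàg and satisfies (1.1). Finally, $\mathbb Eu(t)=\mathbb EN(T)$ converges. ∎

## 3. THE DENSITY DETERMINES THE FEEDBACK

### 3.1 GENERAL COMMENTS

For $j\in\{1,\dots,n\}$, let $j'=j+1$ modulo $n$. Since $n\ge2$, we have $j'\ne j$. We shall perturb the diffusion matrix by a small multiple $\varepsilon\alpha_\lambda$ of
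$$\alpha_\lambda(x)=2\sum_{j=1}^n\cos(\lambda x_j)\,e_{j'}\otimes e_{j'},\qquad\lambda\in\mathbb N .$$
Each term oscillates in one direction and diffuses in another. For this reason, its direct effect on $m$ has the same order as its effect through the control.

Put $c_j=a_{jj}+\beta^2$. Formally, $u$ acquires the oscillation $\varepsilon\lambda^{-2}e^{i\lambda x_j}\partial_{j'}^2u/c_j$. On average over the recent common noise, $m$ acquires the oscillation $\varepsilon\lambda^{-2}e^{i\lambda x_j}\Lambda_j(m,u)$, where
$$\Lambda_j(m,\varphi)=\frac{\partial_{j'}^2m}{c_j}+\frac{2m\,H_{q_jq_j}(x,m,D\varphi)\,\partial_{j'}^2\varphi}{c_j^2}.\tag{3.1}$$
A generic $a$ contains such a perturbation at infinitely many frequencies. We shall prove that $\Lambda_j(m,u)$ can then be read from the Fourier coefficients of $m$.

### 3.2 OSCILLATING DATA

**Lemma 6.** *Let $L$ be as in Section 2.1, and let $\psi$ range in a bounded subset of $C^\infty$. For $k\in\mathbb Z^n$ with $|k|=\lambda\ge1$, put $E(z,r,s)=\exp\big(-\frac12\int_r^sA(z,\tau)k\cdot k\,d\tau\big)$. Then, for all $l$ and $N$,*
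$$\Phi_{r,s}(e^{ik\cdot z}\psi)=e^{ik\cdot z}\big(E(\cdot,r,s)\psi+\rho\big),$$
$$\|E(\cdot,r,s)\|_l\le Ce^{-2c\lambda^2(s-r)},\qquad\|\rho\|_l\le C\big(\lambda^{-1}e^{-c\lambda^2(s-r)}+\lambda^{-N}\big).$$
*Here $c>0$ depends only on the ellipticity. The constant $C$ depends also on $l,N,T$ and the bounds on $A,B,\psi$.*

*Proof.* Derivatives of $E$ produce powers of $\lambda^2(s-r)$, which the exponential absorbs. This gives the first bound. Next,
$$L(e^{ik\cdot z}\zeta)=e^{ik\cdot z}\big(-\tfrac12(Ak\cdot k)\zeta+L_k\zeta\big),\qquad\|L_k\zeta\|_l\le C\lambda\|\zeta\|_{l+2}.$$
Define $\zeta_0(r)=E(r,s)\psi$ and $\zeta_{\nu+1}(r)=\int_r^sE(r,\tau)L_k\zeta_\nu(\tau)\,d\tau$. By induction, $\|\zeta_\nu(r)\|_l\le C\lambda^{-\nu}e^{-c\lambda^2(s-r)}$.

The function $e^{ik\cdot z}\sum_{\nu\le J}\zeta_\nu$ has the required final value and solves the equation up to the error $e^{ik\cdot z}L_k\zeta_J$. By (2.1), this error contributes at most $C\lambda^{2l+1-J}$ to $\|\rho\|_l$. Take $J$ large. ∎

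### 3.3 PERTURBATION OF THE DIFFUSION MATRIX

Consider an equilibrium from $(\mu,t)$, a time $s>t+1/\lambda$, an index $j$, and $\psi(x)=e^{i\xi\cdot x}$ with $\xi\in\mathbb Z^n$. Define
$$\Theta(z,r,\tau)=\exp\Big(-\frac{\lambda^2}2\int_r^\tau\tilde a_{jj}(z,r')\,dr'+i\lambda\big(y_j(\tau)-y_j(r)\big)\Big),$$
$$W(z,r)=\frac{\lambda^2}2\,\mathbb E_r\int_r^T\Theta(z,r,\tau)\,\partial_{j'}^2\tilde u(z,\tau)\,d\tau,$$
$$I_\lambda=\lambda^2\int_{s-1/\lambda}^s\int_{\mathbb T^n}\overline{\Theta(z,r,s)}\,\psi(z+y(s))\Big[\tfrac12\partial_{j'}^2p+p\,\tilde H_{q_jq_j}(D\tilde u)\,W\Big](z,r)\,dz\,dr .$$
We use jointly measurable versions of the conditional expectations. Statements about them are needed only for almost every $r$.

For an integer $K\ge1$, call $a\in\mathcal S$ **$K$-good** if there are an integer $\lambda\ge2K$ and a number $\varepsilon>0$ such that
$$\Big|\frac{\lambda^2}\varepsilon\int e^{-i\lambda x_j}\psi(x)\,m(x,s)\,dx-I_\lambda\Big|\le\frac1K\quad\text{a.s.}\tag{3.2}$$
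This is required for all $\beta$, all equilibria with diffusion matrix $a$, all $s\in[t+1/K,T]$, all $j$ and all $|\xi|\le K$.

**Proposition 7.** *The set of $K$-good matrices has dense interior in $\mathcal S$.*

*Proof.* By Lemma 4 and (2.2), there is $l_0\ge2$ such that the bounds on $\|u\|_4$, and on $\|p(r)\|_3$ for $r\ge t+1/(2K)$, depend on $a$ only through its ellipticity and $\|a\|_{l_0}$. Fix $a^0\in\mathcal S$ and an integer $M\ge l_0+6$. Consider the matrices
$$a=a^0+\varepsilon\alpha_\lambda+a',\qquad\varepsilon=\lambda^{-M},\qquad\|a'\|_{l_0}<\varepsilon^2 .\tag{3.3}$$
We prove that, for large $\lambda$, the left side of (3.2) is at most $C/\lambda$, with $C$ depending only on $a^0,M,K,H,h,T$. This suffices. Indeed, (3.3) defines an open set, its center tends to $a^0$ in $C^{M-1}$, and $M$ is arbitrary.

*Step 1. The HJB equation.* Keep the processes $y$ and $m$ of the given equilibrium. Let $u^0$ solve (1.1) with $a^0$ in place of $a$. Set
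$$G^0=D_q\tilde H(D\tilde u^0),\qquad\Gamma^0=D^2_{qq}\tilde H(D\tilde u^0),\qquad L=\tfrac12\tilde a^0:D^2+G^0\cdot D .$$
By Lemma 4, these coefficients are bounded in every $C^l$, independently of $\lambda$. We use Lemma 6 for this operator, with $N=M+3$.

Let $d=a-a^0$, so that $\|d\|_2\le C\varepsilon\lambda^2$. The difference $w=\tilde u-\tilde u^0$ is given by (2.3), with final value zero and source
$$\tfrac12\tilde d:D^2\tilde u+Q,\qquad Q=\tilde H(D\tilde u)-\tilde H(D\tilde u^0)-G^0\cdot Dw .$$
We have $\|Q\|_2\le C\|w\|_3$ and $\|Q\|_1\le C\|w\|_2^2$. From (2.1) and Gronwall's lemma,
$$\|w\|_3\le C\varepsilon\lambda^2.\tag{3.4}$$
Let $w^1$ be given by (2.3) with final value zero and source $\frac\varepsilon2\tilde\alpha_\lambda:D^2\tilde u^0$. The two sources differ by $\frac12\tilde d:D^2w+\frac12\tilde a':D^2\tilde u^0+Q$. Hence $\|w-w^1\|_1\le C\varepsilon^2\lambda^4$, and
$$\|D_q\tilde H(D\tilde u)-G^0-\Gamma^0Dw^1\|_0\le C\varepsilon^2\lambda^4.\tag{3.5}$$

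The source of $w^1$ is a sum of oscillations with smooth amplitudes, at the $2n$ frequencies $k\in\{\pm\lambda e_1,\dots,\pm\lambda e_n\}$. Lemma 6 gives
$$w^1(z,r)=\varepsilon\lambda^{-2}\sum_ke^{ik\cdot(z+y(r))}W^k(z,r),\qquad\|W^k\|_l\le C_l,\qquad\|W^{\lambda e_j}-W\|_0\le C/\lambda.\tag{3.6}$$
In the last estimate we have replaced $a^0,u^0$ by $a,u$, which is allowed by (3.3) and (3.4).

*Step 2. The FP equation.* This step is pathwise. Let $k_0=\lambda e_j$, and let $\phi$ solve $\partial_r\phi+L\phi=0$ with
$$\phi(z,s)=e^{-ik_0\cdot(z+y(s))}\psi(z+y(s)).$$
By Lemma 6, $\phi(z,r)=e^{-ik_0\cdot(z+y(s))}\zeta(z,r)$, where $\int_t^s\|\zeta(r)\|_l\,dr\le C_l\lambda^{-2}$ and
$$\int_t^s\big\|e^{ik_0\cdot(y(r)-y(s))}\zeta(r)-\overline{\Theta(\cdot,r,s)}\,\psi(\cdot+y(s))\big\|_0\,dr\le C\lambda^{-3}.\tag{3.7}$$
Put $r_0=s-1/\lambda$. Testing (1.2) with $\phi$ gives
$$\int e^{-i\lambda x_j}\psi\,dm(s)=\langle p(r_0),\phi(r_0)\rangle+\int_{r_0}^s\Big\langle p,\ \tfrac12\tilde d:D^2\phi+\big(D_q\tilde H(D\tilde u)-G^0\big)\cdot D\phi\Big\rangle dr .$$
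We compute the right side up to $O(\varepsilon\lambda^{-3})$.

The first term is $O(e^{-c\lambda}+\lambda^{-M-3})$. In the integral, we replace $d$ by $\varepsilon\alpha_\lambda$, and the difference of the drifts by $\Gamma^0Dw^1$. By (3.3) and (3.5), the error is $O(\varepsilon^2\lambda^3)$. This is admissible because $M\ge6$.

By (3.6), the remaining integrand is a sum over $k$ of terms $e^{i(k-k_0)\cdot z}$ times an amplitude. These amplitudes contain the factor $p$, and their $C^3$ norms are at most $C\varepsilon\lambda^2\|\zeta(r)\|_5$. If $k\ne k_0$, then $|k-k_0|\ge\lambda$. Three integrations by parts in $z$ bound the contribution of such a term by $C\varepsilon\lambda^{-3}$.

For $k=k_0$, the derivative $\partial_{j'}$ does not act on the phase of $\phi$. The contribution is
$$\varepsilon\int_{r_0}^se^{ik_0\cdot(y(r)-y(s))}\Big\langle p,\ \tfrac12\partial_{j'}^2\zeta+\Gamma^0_{jj}W^{k_0}\zeta\Big\rangle dr+O(\varepsilon\lambda^{-3}).$$
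Move $\partial_{j'}^2$ onto $p$, and use (3.4), (3.6) and (3.7). The result is $\varepsilon\lambda^{-2}I_\lambda+O(\varepsilon\lambda^{-3})$. ∎

### 3.4 PROOF OF THEOREM 1

Let $\mathcal S_*$ be the intersection over $K$ of the interiors in Proposition 7. It is a dense $G_\delta$ set. Fix $a\in\mathcal S_*$, with its numbers $\lambda_K,\varepsilon_K$. After extracting a subsequence, we have $\lambda_{K+1}\ge2\lambda_K$. This sequence does not depend on the equilibrium. Fix an equilibrium and $s\in(t,T)$.

*Step 1. The limit of $W$.* Put $v=\partial_{j'}^2\tilde u$. We claim that, almost surely,
$$\operatorname*{ess\,sup}_{s-1/\lambda\le r<s}\big\|W(r)-v(s-)/\tilde c_j(s)\big\|_0\to0\qquad(\lambda\to\infty).\tag{3.8}$$
In $\Theta(z,r,\tau)$, freeze $\tilde a_{jj}$ at time $r$, and call the result $\Theta'$. We have
$$\mathbb E_r\|\Theta-\Theta'\|_0\le C\lambda^2(\tau-r)^{3/2}e^{-c\lambda^2(\tau-r)},$$
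so this changes $W$ by $O(1/\lambda)$. For $r<s$ and $\tau\ge r$, write
$$v(\tau)=v(r)+\mathbf 1_{\{\tau\ge s\}}\big(v(s)-v(s-)\big)+\rho(r,\tau).$$

Since $\mathbb E_r\Theta'=\exp(-\lambda^2(\tau-r)\tilde c_j(r)/2)$ and $s<T$, the first term contributes $v(r)/\tilde c_j(r)+o(1)$.

The second term contributes zero. Indeed, $\mathbb E_s\Theta'$ is $\mathcal F_{s-}$-measurable. Also, $v(s)-v(s-)$ is the jump of a bounded martingale at a fixed time, so its conditional mean given $\mathcal F_{s-}$ vanishes.

For the third term, let $\eta_\delta$ be the supremum of $\|\rho(r,\tau)\|_0$ over $s-\delta\le r<s$ and $r\le\tau\le s+\delta$. Since $v$ is bounded and càdlàg, $\eta_\delta$ is bounded and decreases to $0$ with $\delta$. The contribution is at most $C\,\mathbb E_r\eta_\delta+o(1)$. By martingale convergence, its upper limit is at most $C\,\mathbb E[\eta_\delta\,|\,\mathcal F_{s-}]$. Letting $\delta\to0$ proves (3.8).

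*Step 2. Averaging over the common noise.* By (2.2), $p$ is continuous in $C^2$ near $s$. Use (3.8) and the variables $x=z+y(s)$, $\tau=\lambda^2(s-r)$. Almost surely,
$$I_\lambda=\int\psi\,\frac{c_j}2\,\Lambda_j\big(m(s),u(s-)\big)\,\Xi_\lambda\,dx+o(1),$$
where
$$\Xi_\lambda(x)=\int_0^\lambda\exp\Big(-\frac\tau2a_{jj}(x)-i\beta\lambda\big(b_j(s)-b_j(s-\tau/\lambda^2)\big)\Big)d\tau .$$
The variables $\Xi_\lambda(x)$ are uniformly bounded, and $\mathbb E\,\Xi_\lambda(x)\to2/c_j(x)$.

We estimate their covariances. Let $\lambda'=R\lambda$ with $R\ge2$, and put $\delta=1/(\lambda\lambda')$. Restricting the integral in $\Xi_{\lambda'}$ to $\tau\le R$ changes it by $O(e^{-cR})$. The new variable depends only on the increments of $b$ in $[s-\delta,s]$. In $\Xi_\lambda$, remove the range $\tau\le1/R$ and replace $b_j(s)$ by $b_j(s-\delta)$. The change is $O(R^{-1/2})$ in $L^1$, and the two new variables are independent. Therefore
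$$|\operatorname{Cov}(\Xi_{\lambda_K}(x),\Xi_{\lambda_{K'}}(x))|\le C\,2^{-|K-K'|/2}.$$

The average of $N$ consecutive terms thus has variance $O(1/N)$. The averages converge almost surely to $2/c_j(x)$ along the squares, and then along all integers by boundedness. By Fubini's theorem and dominated convergence, they converge almost surely in $L^1(\mathbb T^n)$.

Together with (3.2), this shows that the pair $(m,\varphi)=(m(s),\Pi u(s-))$ satisfies almost surely
$$\lim_{N\to\infty}\frac1N\sum_{K=1}^N\frac{\lambda_K^2}{\varepsilon_K}\int e^{-i\lambda_Kx_j}e^{i\xi\cdot x}\,dm=\int e^{i\xi\cdot x}\Lambda_j(m,\varphi)\,dx\qquad\text{for all }j,\ \xi .\tag{3.9}$$

*Step 3. Inversion.* Let $\mathcal K$ be the compact subset of $C^\infty$ formed by the functions of average zero with $\|\varphi\|_l\le2C_l$ for all $l$, where $C_l$ comes from Lemma 4. Consider the Borel set of pairs $(m,\varphi)\in\mathcal P\times\mathcal K$ such that $m$ has a smooth positive density and (3.9) holds.

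For a given $m$ there is at most one such $\varphi$. Indeed, (3.9) and (3.1) determine the functions $F_j=H_{q_jq_j}(x,m,D\varphi)\,\partial_{j'}^2\varphi$. By (A3),
$$\Delta\varphi=\sum_j\frac{F_j(x)}{H_{q_jq_j}(x,m,D\varphi)} .$$
The difference $w$ of two solutions satisfies $\Delta w=B\cdot Dw$ with $B$ bounded. By the strong maximum principle it is constant, hence zero.

By the Lusin–Souslin theorem [12, Section 15.A], our set is the graph of a Borel map $\mathcal U:\mathcal D\to\mathcal K$, defined on a Borel set $\mathcal D$ of smooth densities. Put $\mathcal U=0$ outside $\mathcal D$. We have proved that $m(s)\in\mathcal D$ and $\Pi u(s-)=\mathcal U(m(s))$ almost surely. ∎

## 4. MASTER EQUATION FOR THE CLASSICAL CASE

In this section $\beta=0$, $a\in\mathcal S_*$, (A4) holds, and all equilibria are classical.

### 4.1 EQUILIBRIA DO NOT CROSS

The following lemma is proved by the method of [16].

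**Lemma 8.** *Let $\mathbf A$ be a self-adjoint operator on a real Hilbert space, and $I$ a compact interval. Suppose that $z$, $z'$ and $\mathbf Az$ are square integrable on $I$, and that*
$$\|z'+\mathbf Az\|^2\le C\|\mathbf Az\|\,\|z\|\quad\text{a.e.}$$
*If $z$ vanishes at one point, it vanishes identically.*

*Proof.* The assumptions are invariant under time reversal. So it suffices to show that $z(0)=0$ implies $z=0$ to the right of $0$. Take $\delta\le1/(8C)$ with $[0,\delta]\subset I$. Let $\chi$ be smooth, equal to $1$ on $[0,\delta/2]$, with $\chi(\delta)=0$. Put
$$Z=e^{\tau(\delta-s)^2/2}\chi z,\qquad B=\mathbf A+\tau(\delta-s).$$
Since $Z(0)=Z(\delta)=0$, we have $2\int_0^\delta\langle Z',BZ\rangle=\tau\int_0^\delta\|Z\|^2$. Hence
$$\int_0^\delta\big(\|BZ\|^2+\tau\|Z\|^2\big)\le\int_0^\delta\|Z'+BZ\|^2\le2C\int_0^\delta\big(\|BZ\|+\tau\delta\|Z\|\big)\|Z\|+C'e^{\tau\delta^2/4}.$$
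For $\tau\ge4C^2$, this gives $\tau\int_0^\delta\|Z\|^2\le2C'e^{\tau\delta^2/4}$. Thus $\int_0^{\delta/2}\|z\|^2\le2C'/\tau$. Let $\tau\to\infty$. ∎

We use the lemma in $L^2(\mathbb T^n)^{n+1}$, with
$$\mathbf A=\operatorname{diag}(-A_0,\dots,-A_0,A_0),\qquad A_0=1-\tfrac12\operatorname{div}(aD).$$
Since $\|z\|_{\mathbf H^1}^2\le C\|\mathbf Az\|\,\|z\|$, it is enough to check that
$$\|z'+\mathbf Az\|_{L^2}\le C\|z\|_{\mathbf H^1}.\tag{4.1}$$

*Proof of Theorem 2 (i).* Let $(u_1,m_1)$ and $(u_2,m_2)$ satisfy $m_1(s)=m_2(s)$. Then $z=(Du_1-Du_2,\,m_1-m_2)$ vanishes at time $s$. This follows from Theorem 1 if $s<T$, and from the terminal condition if $s=T$.

Both equilibria are bounded in every $C^l$ on compact intervals to the right of the initial times. By (A4), the data are Lipschitz in $m$ for the $L^2$ norm. Subtracting the FP equations and the differentiated HJB equations gives (4.1). Lemma 8 and continuity conclude the proof. ∎

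### 4.2 LOCAL BRANCHES OF EQUILIBRIA

Truncate $H$ as in Lemma 4. Let $X=C([0,T];\mathbf H^{-\kappa})$ and $Y=\mathbf H^{1-\kappa}$. Both Sobolev norms induce the weak topology on $\mathcal P$. For $m\in X$, let $u[m]$ solve the HJB equation on $[0,T]$. For $\mu\in Y$, let $\mathcal T(m,\mu,t)\in X$ be the path which equals $\mu$ up to time $t$, and then solves the linear FP equation with drift $G(x,m,Du[m])$. For $\mu\in\mathcal P$, the fixed points of $\mathcal T(\cdot,\mu,t)$ are exactly the equilibria from $(\mu,t)$.

By (A4) and the implicit function theorem for the Volterra equation (2.3), the map $m\mapsto u[m]$ is $C^1$ from $X$ to $C([0,T];C^l)$ for every $l$. By the equation, the same holds with values in $C^1([0,T];C^l)$. Duhamel's formula then shows that $\mathcal T$ is $C^1$ in $(m,\mu)$.

Locally uniformly, $\mathcal T$ and its first derivatives in unit directions are bounded in $Y$. They are also Lipschitz, in the running time and in $t$, with values in $\mathbf H^{-\kappa-1}$. By interpolation they are $\frac12$-Hölder in both times with values in $\mathbf H^{-\kappa}$. Consequently:

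* $\mathcal T$, $D_m\mathcal T$ and $D_\mu\mathcal T$ are jointly continuous in $(m,\mu,t)$;
* $D_m\mathcal T$ is a compact operator on $X$;
* the set $\mathcal Q$ of all $(m,\mu,t)$, with $m$ an equilibrium from $(\mu,t)\in\mathcal P\times[0,T]$, is compact.

An equilibrium is **nondegenerate** if $I-D_m\mathcal T$ is invertible there.

**Lemma 9.** *For each $t<T$, the measures from which a nondegenerate equilibrium starts at time $t$ are dense in $\mathcal P$.*

*Proof.* Let $\mu_0$ be a smooth positive density and $(u,m)$ an equilibrium from $(\mu_0,t)$. Let $V_\infty$ be the space of trigonometric polynomials of average zero. We first show that
$$\operatorname{Range}(I-D_m\mathcal T)+D_\mu\mathcal T(V_\infty)=X.\tag{4.2}$$
The first space is closed and has finite codimension. So it suffices to prove that a functional $\ell\in X^*$ which vanishes on both spaces is zero.

Along the equilibrium, put $L=-\mathcal A+G\cdot D$ and $\Gamma=D_{qq}^2H$, and let $H_m,G_m,h_m$ be the derivatives in $m$. For $\rho\in X$, the path $\hat\rho=D_m\mathcal T\rho$ vanishes on $[0,t]$ and is given on $[t,T]$ by
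$$-\partial_sw-Lw=H_m\rho,\qquad w(T)=h_m\rho(T),$$
$$\partial_s\hat\rho-L^*\hat\rho=-\operatorname{div}\big(m(\Gamma Dw+G_m\rho)\big).$$
View $\ell$ as a measure in time with values in $\mathbf H^\kappa$. Define $\phi(s)=\int_{[s,T]}\Phi_{s,r}\,\ell(dr)$, and let $\pi$ solve
$$\partial_s\pi-L^*\pi=-\operatorname{div}(m\Gamma D\phi),\qquad\pi(t)=0.\tag{4.3}$$
Two integrations by parts give
$$\ell(\rho)=\ell(\hat\rho)=\langle\pi(T),h_m\rho(T)\rangle+\int_t^T\big(\langle\pi,H_m\rho\rangle+\langle mD\phi,G_m\rho\rangle\big)ds.\tag{4.4}$$
This identifies $\ell$, and shows that on $(t,T)$
$$-\partial_s\phi-L\phi=H_m^*\pi+G_m^*(mD\phi).\tag{4.5}$$

The adjoints in (4.5) are bounded from $L^2$ to $\mathbf H^\kappa$. Moreover, $\phi$ is bounded in $\mathbf H^\kappa$, and $m$ is smooth up to time $t$. By (4.3) and (4.5), $z=(D\phi,\pi)$ has the regularity required in Lemma 8 and satisfies (4.1). For $\nu\in V_\infty$ we have $0=\ell(D_\mu\mathcal T\nu)=\langle\nu,\phi(t)\rangle$. Hence $z(t)=0$, so $z\equiv0$, and (4.4) gives $\ell=0$. This proves (4.2).

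In (4.2), a finite dimensional subspace of $V_\infty$ suffices. Surjectivity is an open condition, and $\mathcal Q$ is compact. Therefore one finite dimensional space $V$ suffices at all equilibria from $(\mu,t)$, for $\mu\in\mu_0+V$ close to $\mu_0$. These $\mu$ are probability densities. The pairs $(m,\mu)$ then form a $C^1$ manifold of dimension $\dim V$. The critical points of its projection to $\mu_0+V$ are the degenerate equilibria. By Sard's theorem, there are regular values arbitrarily close to $\mu_0$. Equilibria from them exist by Proposition 5. ∎

At a nondegenerate equilibrium, the implicit function theorem gives an open ball $\mathcal B\subset X$ and a neighborhood of $(\mu,t)$ in $Y\times[0,T)$. On this neighborhood, $\mathcal T$ has exactly one fixed point $\gamma(\mu,t)$ in $\mathcal B$, and $\gamma$ and $D_\mu\gamma$ are continuous. We call $\gamma$ a **branch**.

A branch is consistent in time. Let $m=\gamma(\mu,t)$ with $\mu\in\mathcal P$. As long as $(m(s),s)$ stays in the domain of $\gamma$,
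$$m(\cdot\vee s)=\gamma(m(s),s).\tag{4.6}$$
Indeed, the left side is a fixed point for the data $(m(s),s)$, and it is continuous in $s$. The set of $s$ where (4.6) holds is closed by continuity, and open by uniqueness in $\mathcal B$.

Put $U^\gamma(\cdot,\mu,t)=u[\gamma(\mu,t)](t)$. This function and its derivative in $\mu\in Y$ are jointly continuous, with values in every $C^l$. The derivative is represented by a kernel $\frac{\partial U^\gamma}{\partial m}(\xi)$ in $Y^*=\mathbf H^{\kappa-1}\subset C^2$. By (4.6), with $u=u[m]$,
$$U^\gamma(\mu,t+\delta)-U^\gamma(\mu,t)=\big[u(t+\delta)-u(t)\big]-\big[U^\gamma(m(t+\delta),t+\delta)-U^\gamma(\mu,t+\delta)\big].$$
Since $\kappa-3>n/2$, the path $m$ is $C^1$ on $[t,T]$ with values in $Y$. Divide by $\delta$ and let $\delta\downarrow0$. We obtain
$$\partial_tU^\gamma=\mathcal AU^\gamma-H(x,\mu,DU^\gamma)+\Big\langle\mathcal A^*\mu+\operatorname{div}\big(G(\cdot,\mu,DU^\gamma)\mu\big),\frac{\partial U^\gamma}{\partial m}\Big\rangle$$
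for the right derivative. The right side is continuous, so this is the ordinary derivative. Thus $U^\gamma$ is a classical solution of (1.3) at the probability measures of its domain.

### 4.3 THE GLOBAL FIELD

*Proof of Theorem 2 (ii).* Take a maximal family of disjoint nonempty open subsets of $\mathcal P\times[0,T)$, each carrying a branch. It is countable, and its union $O$ is dense by Lemma 9. Let $\mathcal Z$ be the set of all points $(m(s),s)$, where $m$ is an equilibrium from some $(\mu,t)\notin O$ and $s\ge t$. It is compact, because $\mathcal Q$ is compact. Its complement $\mathcal O$ is an open subset of $O$.

A point of $\mathcal Z\cap O$ lies on an equilibrium which started strictly earlier, so its measure has a smooth density. Measures without a smooth density are dense in $\mathcal P$. Hence $\mathcal O$ is dense.

We choose one equilibrium $e(\mu,t)$ from each point, as follows.

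1. If $(\mu,t)\in\mathcal O$, take the branch.
2. If $(\mu,t)\in\mathcal Z$ lies on an equilibrium which started strictly earlier, take the restriction of that equilibrium to $[t,T]$. It is unique by part (i).
3. At the remaining points, take a Borel selection from the compact set $\mathcal Q$.

The map in rule 2 has a $\sigma$-compact graph, so $e$ is Borel. Let $m=e(\mu,t)$ and $s>t$. We check that $e(m(s),s)$ is the restriction of $m$.

If $(m(s),s)\in\mathcal Z$, this is rule 2. Suppose that $(m(s),s)\in\mathcal O$. By the definition of $\mathcal Z$, the trajectory stays in $O$ during $[t,s]$, hence in a single set of our family. Also, $(\mu,t)\notin\mathcal Z$. Otherwise it would lie on an equilibrium started earlier outside $O$; by rule 2, $m$ would be the restriction of that equilibrium, and would stay in $\mathcal Z$. So rule 1 applies at both points, and (4.6) gives the claim.

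Define $U(\cdot,\mu,t)=u[e(\mu,t)](t)$. It satisfies (1.4), and near each point of $\mathcal O$ it coincides with some $U^\gamma$. ∎

## 5. MASTER EQUATION FOR STOCHASTIC MEAN FIELD GAMES

We now fix $a\in\mathcal S_*$ and $\beta\ge0$, and assume only (A1)–(A3). Equilibria cannot in general be concatenated, because changing the future changes the optimal behavior in the past. Theorem 1 removes this obstacle: it tells us, from the current state alone, which gradient the continuation must have.

We use repeatedly the following fact [12, Theorem 18.18]. A Borel subset of a product of Polish spaces, whose sections are compact, has a Borel projection and a Borel selection.

### 5.1 THE LAWS OF EQUILIBRIA

Let $(b,m)$ be the canonical process on $C([0,T];\mathbb R^n\times\mathcal P)$, with its raw filtration $\mathcal F^\circ_s$. Put
$$F(x,m)=\tfrac12a(x):D^2\mathcal U(m)(x)+H(x,m,D\mathcal U(m)(x)),$$
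$$J_s(x)=h\big(x+y(T)-y(s),m(T)\big)+\int_s^TF\big(x+y(r)-y(s),m(r)\big)dr .$$
For $r\le s$,
$$J_r(x)=\int_r^sF\big(x+y(\tau)-y(r),m(\tau)\big)d\tau+J_s\big(x+y(s)-y(r)\big).\tag{5.1}$$
For $t<T$, let $\mathcal E(\mu,t)$ be the set of probabilities $P$ such that:

* **(a)** $(b,m)=(0,\mu)$ on $[0,t]$, and $b$ is an $\mathcal F^\circ$-Wiener process on $[t,T]$;
* **(b)** almost surely, (1.2) holds with $Du(s)$ replaced by $D\mathcal U(m(s))$;
* **(c)** $\mathbb E[\Pi J_s\,|\,\mathcal F_s^\circ]=\mathcal U(m(s))$ almost surely, for almost every $s\in(t,T)$.

Write $\bar u(P)=\mathbb E^PJ_t$.

**Lemma 10.** *The set $\mathcal E(\mu,t)$ consists of the laws of $(b,m)$ for the equilibria from $(\mu,t)$. It is nonempty and compact, $\bar u$ is continuous on it, and the graph of $\mathcal E$ is Borel. Under each $P\in\mathcal E(\mu,t)$, for every $s\in(t,T)$, the identity in (c) holds and $m(s)\in\mathcal D$ almost surely.*

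*Proof.* For an equilibrium, Theorem 1 and (1.1) give $u(s)=\mathbb E_sJ_s$. Hence its law satisfies (a)–(c), and $\bar u(P)=\mathbb Eu(t)$.

Conversely, let $P\in\mathcal E(\mu,t)$. In the usual augmentation of the canonical filtration, let $u$ be the càdlàg version of $\mathbb E_sJ_s$; it exists by (5.1). Since the canonical paths are continuous,
$$u(s-)=\mathbb E[J_s\,|\,\mathcal F_s^\circ]\qquad(t\le s\le T).\tag{5.2}$$
By (c), $\Pi u(s)=\mathcal U(m(s))$ for almost every $(s,\omega)$. So (1.1) and (1.2) hold. Section 3.4, applied to this equilibrium, gives the last assertion. Proposition 5 gives nonemptiness, compactness and continuity.

Finally, (c) is equivalent to countably many identities
$$\mathbb E\Big[Z\int_r^{r'}\big(\Pi J_s-\mathcal U(m(s))\big)(x)\,ds\Big]=0.$$
Here $t<r<r'<T$, the numbers $r,r'$ and the coordinates of $x$ are rational, and $Z$ ranges over the indicators of a countable algebra generating $\mathcal F_r^\circ$. Conditions (a) and (b) are also given by countably many Borel conditions on $(\mu,t,P)$. ∎

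Choose a Borel selection $P^*_{\mu,t}\in\mathcal E(\mu,t)$. Put $\mathcal W(\mu,t)=\mathcal U(\mu)$ if $\mu\in\mathcal D$ and some $P\in\mathcal E(\mu,t)$ has $\Pi\bar u(P)=\mathcal U(\mu)$. Otherwise put $\mathcal W(\mu,t)=\Pi\bar u(P^*_{\mu,t})$. Then $\mathcal W$ is Borel, and
$$\mathcal C_0(\mu,t)=\{P\in\mathcal E(\mu,t):\ \Pi\bar u(P)=\mathcal W(\mu,t)\}$$
has nonempty compact values and a Borel graph.

### 5.2 CONDITIONING AND CONCATENATION

Let $t<s<T$. Denote by $P_s^\omega$ the conditional law of $(b(\cdot\vee s)-b(s),\,m(\cdot\vee s))$ given $\mathcal F_s^\circ$. Given a Borel family $Q_\nu\in\mathcal E(\nu,s)$, let $P\otimes_sQ$ follow $P$ up to time $s$ and $Q_{m(s)}$ afterwards, the new noise being added to $b(s)$. The family $\mathcal C=\mathcal C_0$ has two properties.

* **(P1)** If $P\in\mathcal C(\mu,t)$, then $P_s^\omega\in\mathcal C(m(s),s)$ almost surely.
* **(P2)** If $P\in\mathcal C(\mu,t)$ and $Q_\nu\in\mathcal C(\nu,s)$ for all $\nu$, then $P\otimes_sQ\in\mathcal C(\mu,t)$.

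For (P1), condition the countably many identities which define $\mathcal E$. This gives $P_s^\omega\in\mathcal E(m(s),s)$ almost surely. By Lemma 10, $m(s)\in\mathcal D$ and $\Pi\bar u(P_s^\omega)=\mathcal U(m(s))$. The first case in the definition of $\mathcal W$ therefore applies, and
$$\Pi\bar u(P_s^\omega)=\mathcal U(m(s))=\mathcal W(m(s),s)\quad P\text{-a.s.}\tag{5.3}$$

For (P2), conditions (a) and (b) pass to the concatenation, and (c) after time $s$ comes from $Q$. By (5.3), $\mathbb E[\Pi J_s\,|\,\mathcal F_s^\circ]$ is the same under $P$ and under $P\otimes_sQ$. By (5.1), the same is then true of $\mathbb E[\Pi J_r\,|\,\mathcal F_r^\circ]$ for $t\le r\le s$. This gives (c) before time $s$, and shows that $\Pi\bar u$ is unchanged.

### 5.3 PROOF OF THEOREM 3

We apply Krylov's procedure. Enumerate the pairs $(s_k,\chi_k)$, where $s_k\in[0,T]$ is rational and $\chi_k$ belongs to a countable dense subset of $C(\mathcal P)$. Let $\mathcal C_k(\mu,t)$ be the set of maximizers of $\mathbb E^P\chi_k(m(s_k))$ in $\mathcal C_{k-1}(\mu,t)$, and let $v_k(\mu,t)$ be the maximum. The sets $\{v_k\ge c\}$ are projections of Borel sets with compact sections. So $v_k$ is Borel, and $\mathcal C_k$ has nonempty compact values and a Borel graph.

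Properties (P1) and (P2) pass from $\mathcal C_{k-1}$ to $\mathcal C_k$. If $s_k\le s$, then $\mathcal C_k(\cdot,s)=\mathcal C_{k-1}(\cdot,s)$, and concatenation at $s$ does not change the criterion. If $s_k>s$, take $P\in\mathcal C_k(\mu,t)$ and any Borel selection $Q$ of $\mathcal C_k(\cdot,s)$. Then
$$v_k(\mu,t)=\mathbb E^P\big[\mathbb E^{P_s^\omega}\chi_k(m(s_k))\big]\le\mathbb E^Pv_k(m(s),s)=\mathbb E^{P\otimes_sQ}\chi_k(m(s_k))\le v_k(\mu,t).$$
Equality in the first inequality is (P1), and equality in the second is (P2).

The intersection $\mathcal C_\infty=\bigcap_k\mathcal C_k$ has nonempty compact values and a Borel graph, and it satisfies (P1). For each $s$, all elements of $\mathcal C_\infty(\mu,t)$ give $m(s)$ the same law. By (P1), $m$ is a Markov process under each of them, and these laws form its transition function.

The function $\bar u$ is constant on $\mathcal C_\infty(\mu,t)$. Indeed, $\Pi\bar u=\mathcal W(\mu,t)$, and
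$$\int\bar u(P)\,dx=\mathbb E^P\Big[\int h(x,m(T))\,dx+\int_t^T\!\!\int F(x,m(r))\,dx\,dr\Big]$$
depends only on the laws of the $m(r)$. Take a Borel selection $P_{\mu,t}$ of $\mathcal C_\infty$. Define $U(\cdot,\mu,t)=\bar u(P_{\mu,t})$ for $t<T$, and $U(\cdot,\mu,T)=h(\cdot,\mu)$. Under $P=P_{\mu,t}$, (5.2) and (P1) give
$$u(s-)=\bar u(P_s^\omega)=U(\cdot,m(s),s)\quad\text{a.s., for }t<s<T.$$
At $s=t$ and $s=T$, (1.4) follows directly from (5.2). ∎

**Remark 11.** The selection $P^*$ was arbitrary, and $DU(\cdot,\mu,t)=D\bar u(P^*_{\mu,t})$ whenever $\mu$ has no smooth density. At such measures, the decoupling property places no restriction on the choice among equilibrium gradients. It is therefore not a selection principle.

## 6. AN EXAMPLE WITH CONSTANT VOLATILITY

We show that the restriction on $a$ cannot be removed from Theorems 1 and 2. Take $a=I$, $\beta=0$, $T=2$ and $H=-\frac12|q|^2$. Put
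$$\psi(x,s)=\sum_{j=1}^2e^{j^2(s-1)/2}\cos(jx_1),$$
which solves $\partial_s\psi+\frac12\Delta\psi=0$. For $|\theta|\le\varepsilon$, with $\varepsilon$ small, the function $u^\theta=-\log(1+\theta\psi)$ solves the HJB equation. The solutions of the FP equation with drift $-Du^\theta$ are the products of $1+\theta\psi$ with solutions of the forward heat equation. In particular,
$$m^\pm(x,s)=c\,\big(1\pm\varepsilon\psi(x,s)\big)\big(1\mp\varepsilon\psi(x,2-s)\big)$$
is a solution for $\theta=\pm\varepsilon$. We have $m^+(1)=m^-(1)$, so the same constant $c$ normalizes both.

Let $m^{\pm,\theta}$ be the density at time $2$ obtained from $m^\pm(0)$ with the drift $-Du^\theta$. Then
$$m^{\pm,\theta}=\big(1+\theta\psi(\cdot,2)\big)\,e^{\Delta}\Big[\frac{m^\pm(0)}{1+\theta\psi(\cdot,0)}\Big].$$
Put $A_j=e^{j^2/2}-e^{-3j^2/2}$. A first order expansion gives, uniformly for $|\theta|\le\varepsilon$,
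$$\frac2{A_j}\int\cos(jx_1)\,dm^{\pm,\theta}=\theta\mp\frac\varepsilon{1+e^{j^2}}+O(\varepsilon^2),\qquad j=1,2 .$$
Hence the linear functional $\ell(m)=2\int\big(A_2^{-1}\cos2x_1-A_1^{-1}\cos x_1\big)dm$ satisfies
$$\ell(m^{\pm,\theta})=\pm\delta\varepsilon+O(\varepsilon^2),\qquad\delta=\frac1{1+e}-\frac1{1+e^4}>0 .$$

Fix $\varepsilon$ so small that the remainder is at most $\delta\varepsilon/2$. Choose a smooth odd function $\chi:\mathbb R\to[-\varepsilon,\varepsilon]$, equal to $\varepsilon$ on $[\delta\varepsilon/2,\infty)$, and set
$$h(x,m)=-\log\big(1+\chi(\ell(m))\,\psi(x,2)\big).$$
Every classical equilibrium has $u=u^\theta$ with $\theta=\chi(\ell(m(2)))$. If it starts from $(m^\pm(0),0)$, this forces $\theta=\pm\varepsilon$. So $m^\pm$ is the only classical equilibrium from its initial point. These two equilibria have the same density at time $1$, while $Du^\varepsilon(1)\ne Du^{-\varepsilon}(1)$. We have proved the following.

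**Proposition 12.** *These data satisfy (A1)–(A4), and for $a=I$ there is no deterministic decoupling field. For $n\ge2$ the same data have one, classical on an open dense set, for matrices $a$ arbitrarily close to $I$ in $C^\infty$.*

The example concerns classical equilibria. We do not know whether Theorem 3, which allows weak equilibria, holds for every $a$. Our proofs also leave open the case $n=1$.

## REFERENCES

[1] D. G. Aronson, Non-negative solutions of linear parabolic equations, *Ann. Scuola Norm. Sup. Pisa* 22 (1968).

[2] A. Bensoussan, J. Frehse, S. C. P. Yam, The Master equation in mean field theory, *J. Math. Pures Appl.* 103 (2015).

[3] A. Briani, P. Cardaliaguet, Stable solutions in potential mean field game systems, *NoDEA* 25 (2018).

[4] P. Cardaliaguet, F. Delarue, J.-M. Lasry, P.-L. Lions, *The Master Equation and the Convergence Problem in Mean Field Games*, Ann. of Math. Studies 201, Princeton, 2019.

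[5] P. Cardaliaguet, P. E. Souganidis, Regularity of the value function and quantitative propagation of chaos for mean field control problems, arXiv:2204.01314.

[6] R. Carmona, F. Delarue, D. Lacker, Mean field games with common noise, *Ann. Probab.* 44 (2016).

[7] A. Cecchin, F. Delarue, Weak solutions to the master equation of potential mean field games, arXiv:2204.04315.

[8] A. Citanna, P. Siconolfi, Recursive equilibrium in stochastic overlapping-generations economies, *Econometrica* 78 (2010).

[9] G. Debreu, Economies with a finite set of equilibria, *Econometrica* 38 (1970).

[10] F. Delarue, Restoring uniqueness to mean-field games by randomizing the equilibria, arXiv:1804.03561.

[11] W. Gangbo, A. R. Mészáros, C. Mou, J. Zhang, Mean field games master equations with nonseparable Hamiltonians and displacement monotonicity, *Ann. Probab.* 50 (2022).

[12] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

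[13] N. V. Krylov, *Lectures on Elliptic and Parabolic Equations in Sobolev Spaces*, Amer. Math. Soc., 2008.

[14] F. Kubler, H. Polemarchakis, Stationary Markov equilibria for overlapping generations, *Economic Theory* 24 (2004).

[15] D. Lacker, L. Le Flem, Closed-loop convergence for mean field games with common noise, *Ann. Appl. Probab.* 33 (2023).

[16] J.-L. Lions, B. Malgrange, Sur l'unicité rétrograde dans les problèmes mixtes paraboliques, *Math. Scand.* 8 (1960).

[17] P.-A. Meyer, W. A. Zheng, Tightness criteria for laws of semimartingales, *Ann. Inst. H. Poincaré Probab. Statist.* 20 (1984).

[18] C. Mou, J. Zhang, Mean field game master equations with anti-monotonicity conditions, arXiv:2201.10762.

[19] C. Mou, J. Zhang, Minimal solutions of master equations for extended mean field games, *J. Math. Pures Appl.* 184 (2024).

[20] C. Mou, J. Zhang, J. Zhou, Local well-posedness of general mean field game master equations, arXiv:2606.29132.

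[21] D. W. Stroock, S. R. S. Varadhan, *Multidimensional Diffusion Processes*, Springer, 1979.
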